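\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\al}{\alpha}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H_N}
\newcommand{\ii}{\mathrm i}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}[1]{\vspace{.15in}\noindent{\bf #1:}}
\newcommand{\qed}{\hfill$\Box$\vspace{.1in}}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{remk}[prop]{Remark}
\newtheorem{coro}[prop]{Corollary}
\newtheorem{theo}[prop]{Theorem}

\begin{document}

\title{Scale-Free Concentration of the Spectral Measure for Stable
Random Matrices with Low Rank Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We prove a dimension-free exponential concentration inequality
for $\al$-stable vectors, $0<\al<2$. It holds for functions with bounded
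variation along ellipses and small oscillation along each jump. As a
consequence, if the entries of an $N\times N$ Hermitian matrix are jointly
$\al$-stable with jumps of rank at most $r$, its spectral measure
concentrates in Kolmogorov distance at the optimal speed $N/r$. No
independence, normalization or tightness is assumed. For arbitrary
infinitely divisible matrices, where concentration can fail, we show that
resampling a fraction $t$ of the randomness changes each value of the
spectral distribution function by $O(\sqrt t)$ in mean. This follows from a
matrix version of the Gotsman--Linial inequality.
\end{abstract}

\section{Introduction and Statements of Results:}

The spectral measure of a large random matrix is usually close to its mean.
Guionnet and Zeitouni \cite{GZ} quantified this for independent entries
which are bounded or satisfy a logarithmic Sobolev inequality. It was later
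noticed that tails play no role when the matrix can be revealed one
independent row at a time. The rank inequality and the bounded difference
inequality then give a bound $2e^{-cN\delta^2}$ for a deviation $\delta$ of
the spectral distribution function at a point (Guntuboyina and Leeb
\cite{GL}, Bordenave, Caputo and Chafa\"\i\ \cite{BCC}). This covers the
heavy tailed Wigner matrices of Ben Arous and Guionnet \cite{BG}.

Less is known when the entries are both heavy tailed and dependent.
Benaych-Georges \cite{BeG} and Cabanal-Duvillard \cite{CD} identified the
limiting spectrum of certain unitarily invariant infinitely divisible
ensembles. Polaczyk \cite{Po} obtained concentration in the weak topology
for independent blocks of $o(N^2)$ entries, under a Lindeberg type
condition which forces the spectral measures to be tight. Houdr\'e and Xu
\cite{HX}, whose paper is our starting point, considered matrices whose
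entries form an arbitrary infinitely divisible or stable vector. In the
stable case they use the inequality of Houdr\'e and Marchal \cite{HM} for
Euclidean Lipschitz functions. Their bound for a linear statistic decays
like $\delta^{-\al}$ and is proportional to the mass of the spherical part
of the L\'evy measure. For iid entries at the natural scale $N^{-1/\al}$ it
is of order $N^{1-\al/2}\delta^{-\al}$, and so does not tend to zero.

We show below that, for stable matrices, a bound on the rank of the jumps is
enough for exponential concentration, whatever their size and direction. The
difficulty is the number of jumps. For $n$ independent summands of rank $r$,
bounded differences give the speed $N^2/(nr^2)$, which is useless once $n$
is of order $N^2$. A stable matrix has infinitely many jumps, and in general
they cannot be grouped into rows. We therefore prove a bounded difference
inequality for stable vectors in which the number of variables does not
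appear. We then give a sharp substitute for concentration which holds for
every infinitely divisible law.

Let us fix the notation. Let $\HH$ be the real vector space of $N\times N$
Hermitian matrices. For ${\bf M}\in\HH$ with eigenvalues
$\lambda_1,\dots,\lambda_N$, set
$$F_{\bf M}(x)=\frac1N\#\{i:\lambda_i\le x\},\qquad
n_+({\bf M})=\#\{i:\lambda_i>0\}.$$
A random vector $X$ in a finite dimensional Euclidean space $V$ is
$\al$-stable, $0<\al<2$, if it is infinitely divisible, without Gaussian
part, and its L\'evy measure has the form
\begin{equation}\label{levy}
\int g\,d\nu=\int_S\sigma(d\xi)\int_0^\infty g(s\xi)\frac{ds}{s^{1+\al}},
\end{equation}
with $\sigma$ a finite measure on the unit sphere $S$ of $V$. The shift is
arbitrary and $\sigma$ need not be symmetric. We call the elements of the
cone $\supp\nu$ the \emph{jumps} of $X$. Throughout, $c(\al)$ is a positive
constant depending only on $\al$, whose value may change from one statement
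to the next.

Our first result concerns Hermitian matrices.

\begin{theo}\label{main}
Let ${\bf X}$ be an $\al$-stable, $0<\al<2$, random element of $\HH$ whose
jumps have rank at most $r$. Then, for all $0<\delta\le1$,
\begin{equation}\label{dkw}
\PP\Big(\sup_{x\in\R}\big|F_{\bf X}(x)-\E F_{\bf X}(x)\big|>\delta\Big)
\le\frac4\delta\exp\Big\{-c(\al)\,\delta^{3+2\al}\,\frac Nr\Big\}.
\end{equation}
In particular, for fixed $\al$, the Kolmogorov distance between the spectral
measure and its mean tends to zero in probability whenever $r=o(N)$.
\end{theo}

\begin{remk}\rm
\begin{itemize}
\item[(i)] The speed $N/r$ is optimal. Let $r$ divide $N$, and let ${\bf X}$
be block diagonal with blocks $\xi_k{\bf I}_r$, where the $\xi_k$ are iid
symmetric $\al$-stable. Then $F_{\bf X}(0)-\E F_{\bf X}(0)=1/2$ with
probability $2^{-N/r}$. So the condition $r=o(N)$ cannot be weakened either.

\item[(ii)] The bound does not involve the mass of $\sigma$, and it holds
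for ${\bf A}+{\bf B}{\bf X}{\bf B}^*$ uniformly in the deterministic
$N\times N$ matrices ${\bf A}={\bf A}^*$ and ${\bf B}$. The eigenvalues may
thus be spread over any number of scales. Unlike concentration in the weak
topology, (\ref{dkw}) controls the inertia, the multiplicity of each
eigenvalue, and the number of eigenvalues in every interval, however short,
up to an error $2\delta N$.

\item[(iii)] The theorem applies to ${\bf A}+\sum_k\xi_k{\bf A}_k$, for any
number of independent $\al$-stable $\xi_k$ and any ${\bf A}_k\in\HH$ of rank
at most $r$, with no sign condition. For instance, $r=1$ for the Laplacian of
any graph with independent $\al$-stable edge weights, and for the stable
ensembles of \cite{BeG,CD}. For another example, let
${\bf Y}_{i,j}=\sum_{k,l}a_{i-k,j-l}\,\xi_{k,l}$ be a moving average of iid
symmetric $\al$-stable variables, with $\sum|a_{k,l}|^\al<\infty$. If the
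array $(a_{k,l})$ has rank $q$, then ${\bf Y}+{\bf Y}^*$ is covered with
$r=2q$, even if the dependence has infinite range.
\end{itemize}
\end{remk}

Theorem \ref{main} comes from a general property of stable laws. An
\emph{ellipse} in $V$ is a map
$$\gamma(\theta)=a+b\cos\theta+c\sin\theta,\qquad \theta\in\R/2\pi\mathbb Z,$$
with $a,b,c\in V$; degenerate ellipses are allowed. The \emph{variation} of
$f:V\to\R$ along $\gamma$ is the supremum of
$\sum_{j=1}^k|f(\gamma(\theta_{j+1}))-f(\gamma(\theta_j))|$ over all
$\theta_1<\dots<\theta_{k+1}=\theta_1+2\pi$.

\begin{theo}\label{general}
Let $X$ be an $\al$-stable, $0<\al<2$, random vector in $V$. Let $r,L>0$,
and let $f:V\to\R$ be a Borel function such that
\begin{itemize}
\item[(a)] $|f(y+v)-f(y)|\le r$, for every $y\in V$ and every jump $v$ of $X$;
\item[(b)] the variation of $f$ along every ellipse is at most $L$.
\end{itemize}
Then, for all $0<\delta\le1$,
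\begin{equation}\label{conc}
\PP\big(f(X)-\E f(X)\ge\delta L\big)\le
\exp\Big\{-c(\al)\,\delta^{3+2\al}\,\frac Lr\Big\}.
\end{equation}
\end{theo}

When $X$ has independent components, (a) is the usual bounded difference
condition. Condition (b) then lets the ratio $L/r$ take the place of the
number of components. This does not happen for Gaussian vectors.

\begin{prop}\label{gauss}
There is an absolute constant $L$ with the following property. For every
$r>0$ there are a Gaussian vector $X$ with iid components, in some $\R^n$,
and a continuous $f:\R^n\to[0,1]$ satisfying (b), such that $f$ changes by
at most $r$ when one coordinate is changed, while $\PP(f(X)=0)\ge1/10$ and
$\PP(f(X)=1)\ge1/10$.
\end{prop}

To prove Theorem \ref{general}, we place $M$ copies of $X$ on a random
ellipse and establish a reverse H\"older inequality for them. If $f(X)$
fluctuated, this inequality would make $f$ alternately large and small at
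the $M$ points with positive probability, contradicting (b). Random ellipses
are a classical Gaussian tool, as in the Maurey--Pisier argument \cite{Pi}
and in Kane's count of sign changes \cite{Ka}. Reverse H\"older inequalities
go back to Borell \cite{Bo}; see Chen, Dafnis and Paouris \cite{CDP} for
several correlated Gaussian vectors. Our $M$ copies satisfy $M-3$ linear
relations, which in the Gaussian case would rule out such an inequality. In
the stable case nonzero linear functions do not belong to $L^2(\nu)$, and
Lemma \ref{frame} shows that there is no other obstruction.

Since Theorem \ref{general} uses no Lipschitz constant, it applies directly
to nonlinear models. Wishart matrices, for example, need no linearization.

\begin{coro}\label{poly}
Let $0<\al<2$ and $0<\delta\le1$.
\begin{itemize}
\item[(i)] Let $X$ be an $\al$-stable vector in $V$, and let ${\bf H}:V\to\HH$
be a polynomial map of degree at most $d$, $d\ge1$. Assume that
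$\rank({\bf H}(y+v)-{\bf H}(y))\le r$ for every $y\in V$ and every jump $v$.
Then
$$\PP\Big(\sup_{x}\big|F_{{\bf H}(X)}(x)-\E F_{{\bf H}(X)}(x)\big|>\delta\Big)
\le\frac4\delta\exp\Big\{-c(\al)\frac{\delta^{3+2\al}}{d^{2+2\al}}\frac Nr\Big\}.$$
\item[(ii)] Let ${\bf Y}$ be an $\al$-stable $K\times N$ complex matrix whose
jumps have rank at most $r$. Then (\ref{dkw}) holds for ${\bf Y}^*{\bf Y}$,
with a constant $c(\al)$ independent of $K$.
\end{itemize}
\end{coro}

We now turn to arbitrary infinitely divisible laws, allowing a Gaussian part
and jumps of any rank. The spectral measure then need not concentrate, as a
random multiple of the identity shows. However, it is always nearly
determined once most of the randomness has been revealed.

\begin{theo}\label{noise}
Let $(X_s)_{s\ge0}$ be any L\'evy process in $V$, let $(X'_s)_{s\ge0}$ be an
independent copy, and let ${\bf H}:V\to\HH$ be a polynomial map of degree at
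most $d$, $d\ge1$. Then, for all $x\in\R$ and $0<t\le1$,
\begin{equation}\label{ns}
\E\big|F_{{\bf H}(X_1)}(x)-F_{{\bf H}(X_{1-t}+X'_t)}(x)\big|\le9d\sqrt t.
\end{equation}
In particular,
$\E\big|F_{{\bf H}(X_1)}(x)-\E[F_{{\bf H}(X_1)}(x)\,|\,X_{1-t}]\big|\le9d\sqrt t$.
\end{theo}

The order $\sqrt t$ is optimal for every $N$. Indeed, for a real Brownian
motion, ${\bf H}(y)=y{\bf I}$ and $x=0$, the left side of (\ref{ns}) equals
$\pi^{-1}\arccos(1-t)$. Theorem \ref{noise} follows from an inequality on the
discrete cube. For $\varepsilon\in\{-1,1\}^n$, let $\varepsilon^{(i)}$ be
$\varepsilon$ with its $i$th sign reversed.

\begin{theo}\label{cube}
Let the entries of ${\bf Q}:\{-1,1\}^n\to\HH$ be polynomials of degree at
most $d$, and let $\varepsilon$ be uniform on $\{-1,1\}^n$. Then
$$\sum_{i=1}^n\E\big|n_+({\bf Q}(\varepsilon))-n_+({\bf Q}(\varepsilon^{(i)}))\big|
\le6dN\sqrt n.$$
\end{theo}

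For $N=1$ this is the asymptotic Gotsman--Linial conjecture, proved by OpenAI
\cite{OA} in 2026; for $N=d=1$, the noise bound is essentially Peres' theorem
\cite{Pe}. Applying the scalar result to $\det{\bf Q}$ would at best control
the parity of $n_+$. Our proof uses the weighted grading, the commutator
estimates and the coupling argument of \cite{OA}. What is new is the choice
of the weight. In the scalar case it is $|{\bf Q}|$. In the matrix case the
admissible weights form a noncompact family, and an arbitrary one does not
control the diagonal blocks of the grading operator. Lemma \ref{grading}
selects the weight by a minimization in the spirit of Kempf and Ness
\cite{KN}.

\begin{remk}\rm
We do not claim that the power $3+2\al$ of $\delta$ is optimal; for
independent entries the power $2$ is known \cite{GL,BCC}. Also, the function
in Proposition \ref{gauss} is not a spectral statistic. We do not know
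whether an analogue of Theorem \ref{main} holds for Gaussian series with low
rank coefficients, or for all infinitely divisible laws with low rank jumps.
\end{remk}

\section{Proofs:}

We begin with the estimate in which the assumption $\al<2$ is used. Let
$w(\theta)$ be the positive multiple of $1-\cos\theta$ for which
$$\int_0^{2\pi}w(\theta)^\al\,\frac{d\theta}{2\pi}=1.$$
For an integer $M\ge2$, set $\theta_j=2\pi j/M$, $1\le j\le M$.

\begin{lem}\label{frame}
Let $0<\al<2$. There is $\kappa=\kappa(\al)\in(0,1]$ such that, for every
$\nu$ of the form (\ref{levy}), every $M\ge2$ and all
$\varphi_1,\dots,\varphi_M\in L^2(\nu)$,
$$\int_0^{2\pi}\!\!\int_V\Big|\sum_{j=1}^M\varphi_j\big(w(\theta_j-\psi)v\big)\Big|^2
\nu(dv)\frac{d\psi}{2\pi}\ge\frac{\kappa}{M^{1+2\al}}
\sum_{j=1}^M\|\varphi_j\|_{L^2(\nu)}^2 .$$
\end{lem}

\noindent{\bf Proof:}
The map which sends $\varphi$ to $g(x,\xi)=e^{-\al x/2}\varphi(e^x\xi)$ is an
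isometry from $L^2(\nu)$ onto $L^2(dx\otimes\sigma)$. For $s>0$, it sends
$\varphi(s\,\cdot)$ to $s^{\al/2}g(x+\ln s,\xi)$. After a Fourier transform in
$x$, dilation by $s$ thus becomes multiplication by $s^{\al/2+\ii\tau}$. By
the theorems of Plancherel and Tonelli, it is enough to prove that
\begin{equation}\label{symbol}
\int_0^{2\pi}\Big|\sum_{j=1}^Mb_j\,w(\theta_j-\psi)^z\Big|^2\frac{d\psi}{2\pi}
\ge\frac{\kappa}{M^{1+2\al}}\sum_{j=1}^M|b_j|^2,
\end{equation}
for all $b\in\mathbb C^M$ and all $z=a+\ii\tau$, where $a=\al/2\in(0,1)$ and
$\tau\in\R$.

Let $c_m$, $m\in\mathbb Z$, be the Fourier coefficients of $h=w^z$, and let
$p_m=|c_m|^2$. Since $h$ is even and $|h|^2=w^\al$, we have $p_{-m}=p_m$ and
$\sum_mp_m=1$. Hence $\sum_{m\ge0}p_m\ge1/2$. The function $h$ is absolutely
continuous on the circle, and $h'=z\cot(\theta/2)h$, that is,
$$(e^{\ii\theta}-1)h'=\ii z(e^{\ii\theta}+1)h.$$
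Comparing Fourier coefficients gives $(m+1+z)c_{m+1}=(m-z)c_m$. For $m\ge0$
we have $|m-a|\le m+1+a$, and therefore
\begin{equation}\label{ratio}
\Big(\frac{m-a}{m+1+a}\Big)^2\le\frac{p_{m+1}}{p_m}
=\frac{(m-a)^2+\tau^2}{(m+1+a)^2+\tau^2}\le1 .
\end{equation}
Set $q_0=1$ and $q_m=\prod_{k=0}^{m-1}\big((k-a)/(k+1+a)\big)^2$. No factor
vanishes, because $0<a<1$, and $q_m$ is asymptotic to a positive constant,
depending only on $\al$, times $m^{-2-2\al}$. By (\ref{ratio}), $p_m/q_m$ is
nondecreasing for $m\ge0$. So, uniformly in $\tau$,
\begin{equation}\label{tail}
\sum_{m\ge M}p_m\ge\frac{\sum_{m\ge M}q_m}{\sum_{m\ge0}q_m}\sum_{m\ge0}p_m
\ge\frac{\kappa}{M^{1+2\al}}.
\end{equation}

By Parseval's identity, the left side of (\ref{symbol}) equals
$\sum_mp_mB_m$, where $B_m=|\sum_jb_je^{\ii m\theta_j}|^2$. The sum of $B_m$
over any $M$ consecutive integers is $M\sum_j|b_j|^2$. As $p_m$ is
nonincreasing for $m\ge0$,
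$$\sum_{m\ge0}p_mB_m\ge\sum_{k\ge1}Mp_{kM}\sum_j|b_j|^2
\ge\sum_{m\ge M}p_m\sum_j|b_j|^2 .$$
Together with (\ref{tail}), this proves (\ref{symbol}). \qed

Next we construct the random ellipse. Let $(X_t)$ be the L\'evy process with
$X_1$ distributed as the stable vector $X$. Let $\mathcal E\cong V^3$ be the
space of ellipses, with the $L^2$ norm on the circle, and let $\tilde\nu$ be
the image of $\nu(dv)\,d\psi/2\pi$ under the map
$$(v,\psi)\longmapsto w(\cdot-\psi)v\in\mathcal E .$$
The norm of this ellipse is a constant multiple of $\|v\|$, so $\tilde\nu$ is
a L\'evy measure. Both $\tilde\nu$ and the norm are invariant under rotations
of the parameter $\theta$. Hence so is the law of the L\'evy process
$(\Gamma_t)$ in $\mathcal E$ with triplet $(0,0,\tilde\nu)$. The processes
$(\Gamma_t(\theta))_{t\ge0}$ therefore all have the same law. They have no
Gaussian part, and their L\'evy measure is $\nu$, since
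$$\int_0^{2\pi}\!\!\int g\big(w(\theta-\psi)v\big)\nu(dv)\frac{d\psi}{2\pi}
=\int_0^{2\pi}w(\psi)^\al\frac{d\psi}{2\pi}\int g\,d\nu=\int g\,d\nu .$$
After adding to $\Gamma_t$ a drift which does not depend on $\theta$, we may
and do assume that $(\Gamma_t(\theta))_{t\ge0}$ has the law of
$(X_t)_{t\ge0}$ for every $\theta$.

\begin{prop}\label{reverse}
Let $f_1,\dots,f_M:V\to\R$ be smooth, bounded together with each of their
derivatives, and satisfy condition (a) of Theorem \ref{general}. Set
$$\mu=\frac1{Mr},\qquad\lambda=\frac{\kappa}{3rM^{2+2\al}} .$$
Then
$$\sum_{j=1}^M\frac1\lambda\ln\E e^{\lambda f_j(X)}
\le\frac1\mu\ln\E\exp\Big\{\mu\sum_{j=1}^Mf_j(\Gamma_1(\theta_j))\Big\}.$$
\end{prop}

\noindent{\bf Proof:}
For $0\le t\le1$, $y\in V$ and $\gamma\in\mathcal E$, let
$$u_j(t,y)=\frac1\lambda\ln\E e^{\lambda f_j(y+X_t)},\qquad
W(t,\gamma)=\sum_{j=1}^Mu_j(t,\gamma(\theta_j)).$$
These functions are smooth and bounded, with bounded derivatives, and each
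$u_j(t,\cdot)$ satisfies (a). Let $\mathcal L$ and $\mathcal G$ be the
generators of $(X_t)$ and $(\Gamma_t)$. By the construction of $\Gamma$,
$$\mathcal GW(t,\gamma)=\sum_j(\mathcal Lu_j)(t,\gamma(\theta_j)).$$
Put $\Psi(s)=e^s-1-s$, so that $s^2/3\le\Psi(s)\le s^2$ for $|s|\le1$. As
there is no Gaussian part,
$$e^{-g(y)}\mathcal Le^{g}(y)=\mathcal Lg(y)+\int\Psi\big(g(y+v)-g(y)\big)\nu(dv),$$
and the same identity holds for $\mathcal G$ and $\tilde\nu$.

Fix $t$ and $\gamma$, and set
$\varphi_j(v)=u_j(t,\gamma(\theta_j)+v)-u_j(t,\gamma(\theta_j))$. This
function is bounded by a multiple of $\min(1,\|v\|)$, so it lies in
$L^2(\nu)$. Moreover $|\varphi_j|\le r$ on the cone $\supp\nu$. Since
$\partial_te^{\lambda u_j}=\mathcal Le^{\lambda u_j}$ and $\lambda r\le1$,
\begin{equation}\label{upper}
\partial_tW\le\mathcal GW+\lambda\sum_j\|\varphi_j\|^2_{L^2(\nu)} .
\end{equation}
The increment of $W$ along the jump $w(\cdot-\psi)v$ is
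$\Delta=\sum_j\varphi_j(w(\theta_j-\psi)v)$, and $|\mu\Delta|\le1$. By Lemma
\ref{frame} and the choice of $\lambda$,
\begin{equation}\label{lower}
\frac1\mu e^{-\mu W}\mathcal Ge^{\mu W}
\ge\mathcal GW+\frac\mu3\int\Delta^2\,d\tilde\nu
\ge\mathcal GW+\lambda\sum_j\|\varphi_j\|^2_{L^2(\nu)} .
\end{equation}
From (\ref{upper}) and (\ref{lower}), $(\mathcal G-\partial_t)e^{\mu W}\ge0$.
By Dynkin's formula, the function $t\mapsto\E e^{\mu W(1-t,\Gamma_t)}$ is
nondecreasing. Comparing its values at $0$ and $1$ gives the result. \qed

\pf{Proof of Theorem \ref{general}}

Any two points lie on an ellipse, so $f$ is bounded by (b). The vector $X$
lives on a translate of the linear span of $\supp\sigma$. Translating, and
restricting $f$, we may assume that this span is $V$. The characteristic
function of $X$ is then bounded by $e^{-c\|\cdot\|^\al}$ for some $c>0$, so
$X$ has a density. Convolution with a smooth, compactly supported probability
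density preserves (a) and (b), and the usual mollifications of $f$ converge
to $f$ boundedly and almost everywhere. It is therefore enough to prove the
bound (\ref{laplace}) below when $f$ is smooth with bounded derivatives.

Let $M$ be even, and let $f_j=(-1)^jf$. For every ellipse $\gamma$, (b) gives
$$\sum_{j=1}^Mf_j(\gamma(\theta_j))
=\frac12\sum_{j=1}^M(-1)^j\big(f(\gamma(\theta_j))-f(\gamma(\theta_{j+1}))\big)
\le\frac L2,$$
where $\theta_{M+1}=\theta_1+2\pi$. So, by Proposition \ref{reverse},
$$\ln\E e^{\lambda f(X)}+\ln\E e^{-\lambda f(X)}\le\frac{\lambda L}M .$$
By Jensen's inequality the second term is at least $-\lambda\E f(X)$. Hence
\begin{equation}\label{laplace}
\E e^{\lambda(f(X)-\E f(X))}\le e^{\lambda L/M},\qquad
\lambda=\frac\kappa{3rM^{2+2\al}} .
\end{equation}
Choose $M$ even with $2/\delta\le M\le4/\delta$. By Markov's inequality, the
probability in (\ref{conc}) is at most $e^{-\lambda\delta L/2}$. This proves
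the theorem, with $c(\al)=\kappa/(6\cdot4^{2+2\al})$. \qed

\pf{Proof of Theorem \ref{main} and Corollary \ref{poly}}

We first prove part (i) of the corollary. Fix $x\in\R$ and let
$f(y)=NF_{{\bf H}(y)}(x)$. The rank inequality
$N|F_{\bf A}(x)-F_{\bf B}(x)|\le\rank({\bf A}-{\bf B})$
(\cite[Theorem A.43]{BS}) gives condition (a).

We claim that (b) holds with $L=2dN$. Take an ellipse $\gamma$ and finitely
many points on it. Increasing $x$ slightly leaves the values of $f$ at these
points unchanged, and makes ${\bf H}-x{\bf I}$ invertible there. Then
$\det({\bf H}(\gamma(\theta))-x{\bf I})$ is a nonzero trigonometric polynomial
of degree at most $dN$. It has at most $2dN$ zeros on the circle, counted with
multiplicity. Between zeros, $f\circ\gamma$ is constant. Its values on the two
sides of a zero differ by at most the dimension $k$ of the kernel at that
zero. In a suitable fixed basis, $k$ columns of the matrix vanish there, so
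the multiplicity of the zero is at least $k$. The claim follows.

Conditions (a) and (b) also hold for $-f$. Replacing ${\bf H}$ by $-{\bf H}$,
they hold for the left limit $NF_{{\bf H}(y)}(x-)$ as well. Write
$F=F_{{\bf H}(X)}$ and $\bar F=\E F$. By Theorem \ref{general}, applied with
$\delta/(4d)$ in place of $\delta$, each of the events
\begin{equation}\label{events}
F(x-)-\bar F(x-)\ge\frac\delta2,\qquad\bar F(x)-F(x)\ge\frac\delta2
\end{equation}
has probability at most $\exp\{-c(\al)\delta^{3+2\al}d^{-2-2\al}N/r\}$.

Let $m=\lceil2/\delta\rceil$ and $x_k=\inf\{x:\bar F(x)\ge k/m\}$ for
$1\le k<m$, and put $x_0=-\infty$, $x_m=+\infty$. Then
$\bar F(x_{k+1}-)-\bar F(x_k)\le\delta/2$. For $x_k\le x<x_{k+1}$,
monotonicity gives
$$F(x_k)-\bar F(x_k)-\frac\delta2\le F(x)-\bar F(x)
\le F(x_{k+1}-)-\bar F(x_{k+1}-)+\frac\delta2 .$$
So if $\sup|F-\bar F|>\delta$, one of the events (\ref{events}) occurs at one
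of the points $x_1,\dots,x_{m-1}$. There are $2(m-1)\le4/\delta$ such events,
and part (i) is proved.

Theorem \ref{main} is the case where ${\bf H}$ is the identity map of $\HH$.
For part (ii), take ${\bf H}(y)=y^*y$, which has degree $2$, and note that
${\bf H}(y+v)-{\bf H}(y)=v^*(y+v)+y^*v$ has rank at most $2r$. \qed

\pf{Proof of Proposition \ref{gauss}}

Let $\eta=r/2$ and $h(s)=\max(-\eta,\min(s,\eta))$. For $y\in\R^n$, set
$$A(y)=\sum_ih(y_i),\qquad B(y)=\eta^{-3}\sum_ih(y_i)^4,$$
and $f=\max\big(0,\min(1,A,2-B)\big)$. Changing one coordinate changes $f$ by
at most $r$. Let $X$ have iid $N(0,1/n)$ components. As $n\to\infty$, $A(X)$
converges in law to $N(0,1)$, while $\E B(X)\le3/(n\eta^3)\to0$. For large $n$,
both probabilities in the statement thus exceed $1/10$.

It remains to check (b). Let $\gamma$ be an ellipse, and let
$E=\{\theta:B(\gamma(\theta))\le2\}$. This set is compact and $f\circ\gamma$
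vanishes outside it, so we may assume that it is nonempty. Among the vectors
$(1,\cos\theta,\sin\theta)$, $\theta\in E$, choose a basis of their span with
maximal volume. By Cramer's rule, we obtain at most three points of
$\gamma(E)$ such that every point of $\gamma(E)$ is a combination of them with
coefficients in $[-1,1]$.

Let $I$ be the set of coordinates whose modulus exceeds $\eta/3$ at one of
these points. Such a coordinate contributes at least $\eta/81$ to $B$, so
$|I|\le486/\eta$. For $i\notin I$ we have $|\gamma_i|\le\eta$ on $E$. Let
$A_1$ and $B_1$ be the contributions of $I$ to $A\circ\gamma$ and
$B\circ\gamma$, and let $A_2=\sum_{i\notin I}\gamma_i$ and
$B_2=\eta^{-3}\sum_{i\notin I}\gamma_i^4$. Then
$$f\circ\gamma=\max\big(0,\min(1,A_1+A_2,2-B_1-B_2)\big).$$
Indeed, this is clear on $E$, and outside $E$ both sides vanish because
$B_1+B_2\ge B\circ\gamma>2$.

The functions $A_1$ and $B_1$ are bounded by $\eta|I|\le486$, and each has
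variation at most $4\eta|I|$. We may therefore truncate $A_2$ and $B_2$ to
$[-488,488]$ without changing the formula. As $A_2$ and $B_2$ are
trigonometric polynomials of degree at most $4$, the truncations have
variation bounded by an absolute constant. Hence so has $f\circ\gamma$. \qed

In order to prove Theorem \ref{cube}, we need some notation and a lemma. Let
$\Omega=\{-1,1\}^n$, whose points we now denote by $x,y$. Subtracting a small
positive multiple of the identity, we may assume that every ${\bf Q}(x)$ is
invertible; this does not change $n_+$. Let $J_x$ be a diagonal matrix of
signs with the same inertia as ${\bf Q}(x)$, and let $\chi(x)=\prod_ix_i$.

We work in $\ell^2(\Omega;\mathbb C^N)$, which has dimension $D=N2^n$, and
write $A_{xy}$ for the $N\times N$ blocks of an operator $A$. Let $Z_i$, $J$
and $K$ be the operators of multiplication by $x_i$, $J_x$ and $\chi(x)J_x$.
They are self-adjoint and unitary. The operator and Hilbert--Schmidt norms are
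denoted by $\|\cdot\|_{op}$ and $\|\cdot\|_{HS}$.

\begin{lem}\label{grading}
There are mutually orthogonal projections $\Pi_0,\dots,\Pi_n$, with sum the
identity and with $\rank\Pi_k=N\binom nk$, such that
\begin{itemize}
\item[(i)] $\Pi_kZ_i\Pi_l=0$ for all $i$, whenever $|k-l|>1$;
\item[(ii)] $\Pi_kK\Pi_l=0$ whenever $k+l<n-d$;
\item[(iii)] the operator $G=\sum_k(k-n/2)\Pi_k$ satisfies
$G_{xx}J_x=J_xG_{xx}$ for all $x\in\Omega$.
\end{itemize}
\end{lem}

\noindent{\bf Proof:}
Let $\mathcal T$ be the set of block diagonal operators $T$ such that
$T_{xx}^*J_xT_{xx}={\bf Q}(x)$ for all $x$. It is nonempty, and its elements
are invertible. Let $\mathcal P_k$ be the space of $\mathbb C^N$-valued
polynomials of degree at most $k$ on $\Omega$. For $T\in\mathcal T$, let $R_k$
be the orthogonal projection onto $T\mathcal P_k$, let $R_{-1}=0$, and let
$\Pi_k=R_k-R_{k-1}$.

These projections have the required ranks. Property (i) holds because $Z_i$ is
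self-adjoint and maps $T\mathcal P_k$ into $T\mathcal P_{k+1}$. Property (ii)
holds because, for $p\in\mathcal P_k$ and $q\in\mathcal P_l$,
$$\langle Tp,KTq\rangle=\sum_x\chi(x)\,p(x)^*{\bf Q}(x)q(x),$$
and $\chi$ is orthogonal to all polynomials of degree less than $n$. These
properties are preserved under limits, and projections form a compact set. It
is thus enough to find a sequence in $\mathcal T$ along which $B\to0$, where
$B=B(T)$ is the block diagonal operator with blocks
$$B_{xx}=\tfrac12(G_{xx}-J_xG_{xx}J_x).$$

Let $C_k$ be the inclusion of $\mathcal P_k$ into $\ell^2(\Omega;\mathbb C^N)$,
and set
$$\Phi(T)=\sum_{k=0}^{n-1}\ln\det(C_k^*T^*TC_k).$$
We first show that $\Phi$ is bounded below on $\mathcal T$. If $Y$ is positive
definite and $e$ is a unit vector, then
$\ln\langle e,Ye\rangle\ge\langle e,(\ln Y)e\rangle$. Summing over an
orthonormal eigenbasis of $C_k^*YC_k$ gives
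$\ln\det(C_k^*YC_k)\ge\tr(C_kC_k^*\ln Y)$. Monomials have modulus one on
$\Omega$, so every diagonal block of the projection $C_kC_k^*$ equals
$(\dim\mathcal P_k/D){\bf I}$. Taking $Y=T^*T$, which is block diagonal, we get
$$\ln\det(C_k^*T^*TC_k)\ge\frac{\dim\mathcal P_k}{D}\sum_x\ln|\det{\bf Q}(x)| ,$$
and the right side does not depend on $T$.

Now fix $T$ and $B=B(T)$. The operator $B$ is self-adjoint and anticommutes
with $J$. Hence $\tr B=0$ and $e^{sB}Je^{sB}=J$, so that $e^{sB}T\in\mathcal T$
for all real $s$. If $U_k$ is an isometry with range $T\mathcal P_k$, then
$$\phi(s):=\Phi(e^{sB}T)=\Phi(T)+\sum_{k=0}^{n-1}\ln\det(U_k^*e^{2sB}U_k).$$
Since $\sum_{k<n}R_k=n/2-G$,
$$\phi'(0)=2\sum_{k<n}\tr(R_kB)=-2\tr(GB)=-2\|B\|_{HS}^2 .$$
By the Cauchy--Binet formula, $\det(U_k^*e^{2sB}U_k)$ is a convex combination
of exponentials $e^{2s\beta}$, where each $\beta$ is a sum of some of the
eigenvalues of $B$. In particular $\beta^2\le D\|B\|_{HS}^2$, and therefore
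$\phi''\le4nD\|B\|_{HS}^2$ on $\R$. Taking $s=1/(2nD)$ in Taylor's formula,
$$\inf_{\mathcal T}\Phi\le\Phi(T)-\frac{\|B\|_{HS}^2}{2nD}.$$
So $B(T)\to0$ along any minimizing sequence for $\Phi$. \qed

\pf{Proof of Theorem \ref{cube}}

Take the projections of Lemma \ref{grading}, and let $\Theta=KG+GK$. The
estimates (\ref{theta}) and (\ref{edges}) below are obtained as in \cite{OA}.

Since $K$ is unitary, $\|\Pi_kK\Pi_l\|_{HS}^2/D$ is a probability distribution
on the pairs $(k,l)$, and both its marginals are binomial with parameters $n$
and $1/2$. Under this distribution, let $a=k-n/2$, $b=l-n/2$ and $\zeta=a+b$.
Then $\|\Theta\|_{HS}^2=D\,\E\zeta^2$ and $\E(|a|+|b|)\le\sqrt n$. Also
$\zeta\ge-d$, by (ii). The variable
$$a|a|+b|b|=\int_{-b}^a2|s|\,ds$$
has mean zero. It is at least $\zeta^2/2$ when $\zeta\ge0$, and at least
$-d(|a|+|b|)$ when $\zeta<0$. So $\E[\zeta^2;\zeta\ge0]\le2d\sqrt n$. When
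$\zeta<0$ we have $\zeta^2\le d(|a|+|b|)$. Altogether,
\begin{equation}\label{theta}
\|\Theta\|_{HS}^2\le3dD\sqrt n .
\end{equation}

By (i), $Z_i=Z_i^-+Z_i^0+Z_i^+$, where the three terms change the grade $k$ by
$-1$, $0$ and $1$. Then $[G,Z_i]=Z_i^+-Z_i^-$, and so
$\|[G,Z_i]\|_{HS}^2\le\|Z_i\|_{HS}^2=D$. The unitary operators
$e^{\ii\theta G}Z_ie^{-\ii\theta G}$ at $\theta=\pm\pi/2$ differ by
$2\ii[G,Z_i]$, so also $\|[G,Z_i]\|_{op}\le1$. Since
$[G,Z_i]_{xy}=(y_i-x_i)G_{xy}$, it follows that $\|G_{xy}\|_{op}\le1/2$ for
$x\ne y$.

Let $e_j$ be the sum of $\|G_{xy}\|_{HS}^2$ over the ordered pairs at Hamming
distance $j$. Then
$$\sum_jje_j=\frac14\sum_i\|[G,Z_i]\|_{HS}^2\le\frac{nD}4=\|G\|_{HS}^2=\sum_je_j .$$
Hence $\sum_{j\ge2}e_j\le e_0$, and
\begin{equation}\label{edges}
e_1\ge\frac{nD}4-2e_0 .
\end{equation}

We now use (iii). It gives $\Theta_{xx}=2\chi(x)J_xG_{xx}$, and so
\begin{equation}\label{diag}
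4e_0=\sum_x\|\Theta_{xx}\|_{HS}^2 .
\end{equation}
Let $x\sim y$ be neighbors in $\Omega$, and let
$\Delta_{xy}=|n_+({\bf Q}(x))-n_+({\bf Q}(y))|$. Split $G_{xy}$ into the two
parts $G^\pm=(G_{xy}\pm J_xG_{xy}J_y)/2$, which are orthogonal for the
Hilbert--Schmidt inner product. As $\chi(y)=-\chi(x)$, we have
$\|G^-\|_{HS}=\|\Theta_{xy}\|_{HS}/2$. The matrix $G^+$ has operator norm at
most $1/2$. It maps each eigenspace of $J_y$ into the eigenspace of $J_x$ with
the same sign, so its rank is at most $N-\Delta_{xy}$. Therefore
$$4\|G_{xy}\|_{HS}^2\le N-\Delta_{xy}+\|\Theta_{xy}\|_{HS}^2 .$$
Sum this over the $n2^n$ ordered pairs of neighbors. By (\ref{edges}),
(\ref{diag}) and (\ref{theta}),
$$\sum_{x\sim y}\Delta_{xy}\le8e_0+\sum_{x\sim y}\|\Theta_{xy}\|_{HS}^2
\le2\|\Theta\|_{HS}^2\le6dD\sqrt n .$$
Dividing by $2^n$ gives the theorem. \qed

\pf{Proof of Theorem \ref{noise}}

We use Peres' reduction from noise to influence \cite{Pe}. Let
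$n=\lfloor1/t\rfloor$, so that $n\ge1/(2t)$. Take independent vectors $Y_0$ and
$Y_i^{\pm1}$, $1\le i\le n$, where $Y_0$ has the law of $X_{1-nt}$ and each
$Y_i^{\pm1}$ has the law of $X_t$. For $\varepsilon\in\{-1,1\}^n$, let
$Y(\varepsilon)=Y_0+\sum_iY_i^{\varepsilon_i}$. This is an affine function of
$\varepsilon$, so ${\bf Q}(\varepsilon)={\bf H}(Y(\varepsilon))-x{\bf I}$ has
degree at most $d$. Moreover,
$$n_+({\bf Q}(\varepsilon))=N\big(1-F_{{\bf H}(Y(\varepsilon))}(x)\big).$$
For every $\varepsilon$ and $i$, the pair
$(Y(\varepsilon),Y(\varepsilon^{(i)}))$ has the law of $(X_1,X_{1-t}+X'_t)$.
Apply Theorem \ref{cube} conditionally on the $Y$'s, and take expectations. The
left side of (\ref{ns}) is then at most $6d/\sqrt n\le9d\sqrt t$. The last
assertion of the theorem follows from Jensen's inequality, by integrating out
$X'_t$. \qed

\begin{thebibliography}{99}

\bibitem{BS} Z.~Bai and J.~W. Silverstein, \emph{Spectral Analysis of Large
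Dimensional Random Matrices}, 2nd ed., Springer, 2010.

\bibitem{BG} G.~Ben Arous and A.~Guionnet, The spectrum of heavy tailed random
matrices, \emph{Comm. Math. Phys.} 278 (2008).

\bibitem{BeG} F.~Benaych-Georges, Classical and free infinitely divisible
distributions and random matrices, \emph{Ann. Probab.} 33 (2005).

\bibitem{BCC} C.~Bordenave, P.~Caputo and D.~Chafa\"\i, Spectrum of
non-Hermitian heavy tailed random matrices, \emph{Comm. Math. Phys.} 307 (2011).

\bibitem{Bo} C.~Borell, Positivity improving operators and hypercontractivity,
\emph{Math. Z.} 180 (1982).

\bibitem{CD} T.~Cabanal-Duvillard, A matrix representation of the
Bercovici--Pata bijection, \emph{Electron. J. Probab.} 10 (2005).

\bibitem{CDP} W.-K. Chen, N.~Dafnis and G.~Paouris, Improved H\"older and
reverse H\"older inequalities for Gaussian random vectors, \emph{Adv. Math.}
280 (2015).

\bibitem{GZ} A.~Guionnet and O.~Zeitouni, Concentration of the spectral measure
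for large matrices, \emph{Electron. Commun. Probab.} 5 (2000).

\bibitem{GL} A.~Guntuboyina and H.~Leeb, Concentration of the spectral measure
of large Wishart matrices with dependent entries, \emph{Electron. Commun.
Probab.} 14 (2009).

\bibitem{HM} C.~Houdr\'e and P.~Marchal, On the concentration of measure
phenomenon for stable and related random vectors, \emph{Ann. Probab.} 32 (2004).

\bibitem{HX} C.~Houdr\'e and H.~Xu, Concentration of the spectral measure for
large random matrices with stable entries, arXiv:0706.1753.

\bibitem{Ka} D.~M. Kane, The Gaussian surface area and noise sensitivity of
degree-$d$ polynomial threshold functions, \emph{Comput. Complexity} 20 (2011).

\bibitem{KN} G.~Kempf and L.~Ness, The length of vectors in representation
spaces, \emph{Lecture Notes in Math.} 732, Springer, 1979.

\bibitem{OA} OpenAI, Average sensitivity of polynomial threshold functions,
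preprint, September 25, 2026, \texttt{github.com/openai/math}.

\bibitem{Pe} Y.~Peres, Noise stability of weighted majority, arXiv:math/0412377.

\bibitem{Pi} G.~Pisier, Probabilistic methods in the geometry of Banach spaces,
\emph{Lecture Notes in Math.} 1206, Springer, 1986.

\bibitem{Po} B.~Polaczyk, Concentration of the empirical spectral distribution
of random matrices with dependent entries, arXiv:1809.05393.

\end{thebibliography}

\end{document}
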